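\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Minimax rates for over-parameterized learning under a generalized Bernstein-type inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \vspace{-1.0cm}

\textbf{Abstract}:
A generalized Bernstein-type inequality with effective sample size $\varphi(n)$ has been proposed as a common framework for deep learning from dependent data, with the aim of recovering the rates of the independent case with $\varphi(n)$ in place of $n$.
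We determine what this inequality yields when the number of parameters is unrestricted and the loss is only known to be smooth or convex.
For non-negative losses that have a Lipschitz gradient and are bounded at the initial point, the minimax rate for the gradient norm of the risk is $(\log\varphi(n))^{-1/2}$, whereas it is polynomial for independent data.
For convex losses with a $(\kappa-1)$-H\"older gradient, $1\le\kappa\le2$, and a risk minimizer in the unit ball, the minimax excess risk is $\varphi(n)^{-\kappa/(2\kappa+2)}$ rather than $\varphi(n)^{-1/2}$.
Gradient descent attains both rates.
The lower bounds hold for all estimators, on specially constructed losses whose number of parameters is polynomial in $\varphi(n)$.
With exponentially many parameters, they also hold for functions of a reversible Markov chain with a spectral gap, and hence for exponentially strongly mixing observations.

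\section{Introduction}
Convergence rates for deep neural networks (DNN) are now available for independent and identically distributed (i.i.d.) data and for many types of dependent data; see for instance \cite{schmidt}, \cite{kurisu} and the references therein.
Building on \cite{hang}, Kengne and Wade \cite{KW} proposed to replace the various dependence conditions with a single one: the empirical mean of each bounded function satisfies a Bernstein-type inequality with an effective sample size $\varphi(n)$.
They asked whether the learning rate follows from this inequality alone. For sparse networks, they gave bounds in which $\varphi(n)$ takes the place of $n$; see also \cite{KO}.
These bounds rest on covering numbers, and concern global minimizers with far fewer than $\varphi(n)$ non-zero parameters.
In practice, networks are trained by gradient methods and often have more parameters than observations.
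For i.i.d. data, gradient methods have polynomial guarantees that do not involve the number of parameters.
Do these guarantees also follow from a Bernstein-type inequality?
We show that they do not, and we find the rates that replace them.

\medskip

Let $D_n=\{Z_1,\dots,Z_n\}$ be a sample from a stationary and ergodic process $\{Z_t,\ t\in\Z\}$ with values in a measurable space $\mz$.
A model is described by a vector $w\in\R^p$, and $\ell(w,z)$ denotes its loss at $z$.
For a DNN, $z=(x,y)$ is an input-output pair and $w$ collects the weights and shifts, measured from their initial values.
The risk and the empirical risk are
\begin{equation}
R(w)=\E[\ell(w,Z_0)],\qquad \widehat R_n(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).
\end{equation}
For a non-convex loss, an estimator $\widehat w$ is assessed, as is usual, by $\|\nabla R(\widehat w)\|$.
For a convex loss, it is assessed by the excess risk $R(\widehat w)-\inf R$.

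\medskip

We consider two estimators, both started at $w_0=0$ and tuned by the effective sample size $m=\varphi(n)$.
The early stopped gradient descent estimator $\widehat w_{n,ES}$ is the point with the smallest value of $\|\nabla\widehat R_n\|$ among $w_0,\dots,w_{T-1}$, where
\begin{equation}\label{ES}
w_{t+1}=w_t-\nabla\widehat R_n(w_t),\qquad T=\lceil\tfrac14\log_2m\rceil .
\end{equation}
For convex losses with exponent $\kappa\in[1,2]$ (see \textbf{(A2)} below), the averaged gradient descent estimator is
\begin{equation}\label{AV}
\widehat w_{n,AV}=\frac1T\sum_{t=0}^{T-1}w_t,\qquad w_{t+1}=\Pi\big(w_t-\eta\nabla\widehat R_n(w_t)\big),\qquad T=\lceil m\rceil,\qquad \eta=\frac{m^{\kappa/(2\kappa+2)}}{T},
\end{equation}
where $\Pi$ is the projection onto the unit ball.

\medskip

Dimension-free guarantees have been studied extensively.
For i.i.d. data, stochastic gradient descent reaches a gradient norm of order $n^{-1/4}$ \cite{ghadimi}. In the convex case, it reaches an excess risk of order $n^{-1/2}$, even where uniform convergence fails \cite{shalev}.
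Extensions to dependent data are given in \cite{duchi}, \cite{agarwal}, \cite{dorfman}, \cite{even}, \cite{beznosikov}. They assume mixing in total variation or in a stronger sense.
The lower bounds that we know for Markovian data, such as those of \cite{duchi}, \cite{even}, \cite{beznosikov}, are polynomial in the accuracy.
Regression from dependent data with over-parameterized networks trained by gradient descent is studied in \cite{kohler}.
The assumption that each fixed statistic concentrates also appears in adaptive data analysis \cite{bassily}, \cite{rapoport}, where the task is to answer the queries of an adversary.
To our knowledge, the dimension-free minimax rates were not known under a Bernstein-type inequality, a spectral gap or strong mixing.

\medskip

Our main contributions are the following. Throughout, $\varphi$ is non-decreasing, $\varphi(n)/n$ is non-increasing and $\varphi(1)\le1$.
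\begin{enumerate}
\item \textbf{A logarithmic rate for smooth losses.}
Consider the non-negative losses with a $1$-Lipschitz gradient and $\ell(0,\cdot)\le1$. Under the Bernstein-type inequality, $\widehat w_{n,ES}$ has an expected gradient norm of order at most $(\log\varphi(n))^{-1/2}$, for every $p$.
When $p\gtrsim\varphi(n)^4(\log\varphi(n))^3$, there is a loss in this class on which no estimator does better in the worst case.
A gradient norm $\varepsilon$ thus costs an effective sample size $\exp(\Theta(\varepsilon^{-2}))$, against at most $\mathcal O(\varepsilon^{-4})$ i.i.d. observations.

\item \textbf{New exponents for convex losses.}
Consider the convex losses with a $(\kappa-1)$-H\"older gradient, bounded at the origin, and with a risk minimizer in the unit ball. The expected excess risk of $\widehat w_{n,AV}$ is of order at most $\varphi(n)^{-\kappa/(2\kappa+2)}$, and this is minimax optimal when $p\gtrsim\varphi(n)^3$.
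The rate is $\varphi(n)^{-1/4}$ for Lipschitz losses and $\varphi(n)^{-1/3}$ for smooth ones.

\item \textbf{Applications to strong mixing and Markov chains.}
The same lower bounds hold, with $\varphi(n)=\gamma n$ and $p$ exponential in $\gamma n$, when the observations are a function of a reversible Markov chain with spectral gap $\gamma$.
So, in dimension-free guarantees for these classes of losses, $\beta$-mixing cannot be weakened to $\alpha$-mixing, and the mixing time cannot be replaced by $1/\gamma$. See Table \ref{tab}.
\end{enumerate}

\begin{table}[h!]
\centering
\caption{\it Dimension-free rates. The first two rows are classical upper bounds (in probability for the second). The last three rows are the minimax rates proved here, exact up to constant factors.}
\label{tab}
\vspace{.1cm}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccc}
\hline
Dependence structure & Gradient norm under \textbf{(A1)} & Excess risk under \textbf{(A2)}\\
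\hline
I.i.d. observations & $n^{-1/4}$ & $n^{-1/2}$\\
Exponential $\beta$-mixing & $(n/\log n)^{-1/4}$ & $(n/\log n)^{-1/2}$\\
\hline
Strong mixing, $\alpha(j)\le2^{-j}$ & $(\log n)^{-1/2}$ & $n^{-\kappa/(2\kappa+2)}$\\
Spectral gap $\gamma$, see \textbf{(A4)} & $(\log(\gamma n))^{-1/2}$ & $(\gamma n)^{-\kappa/(2\kappa+2)}$\\
Bernstein-type inequality \textbf{(A3)} & $(\log\varphi(n))^{-1/2}$ & $\varphi(n)^{-\kappa/(2\kappa+2)}$\\
\hline
\end{tabular}
\end{table}

\noindent
The upper bounds come from a standard comparison of the empirical and population iterates; in the convex case this is the argument of \cite{amir}.
The new part is the lower bounds.
They allow the estimator to know the loss and to use unlimited computation.
They concern losses built for the purpose, and we do not claim them for any given standard architecture. They show that a better dimension-free guarantee must use more about the model than its smoothness or convexity, or more about the data than a Bernstein-type inequality.

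The construction is geometric.
Each observation consists of a noisy copy $\theta+\zeta_t$ of an unknown point $\theta$ and of an affine subspace through $\theta$.
Two independent subspaces would meet only at $\theta$.
We arrange for each subspace to contain all the noisy points of the sample, in a way that no fixed test function detects.
The sample then cannot distinguish $\theta$ from its mirror image across the affine hull of these points, which lies at a distance of order at least $m^{-1/2}$.
A smooth loss with about $\log m$ stages, each of which doubles the discrepancy, turns this ambiguity into a large gradient.
The chaining of the stages is adapted from \cite{carmon}. The use of hypercontractivity to hide vectors in a random subspace is inspired by \cite{klartag}.

\medskip

Section \ref{sec_ass} gives the notations and assumptions, and Section \ref{sec_bounds} states the upper and lower bounds.
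Section \ref{sec_app} treats independent and mixing processes, and Section \ref{sec_markov} treats Markov chain sampling.
The proofs are in Section \ref{sec_proofs}.

\section{Notations and assumptions}\label{sec_ass}
\subsection{Some notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $x_+=\max(x,0)$. We identify $\mathbb C^d$ with $\R^{2d}$, so that $\ip{y}{y'}=\mathrm{Re}\sum_l\bar y_ly'_l$.
\item $C$ and $c$ denote positive absolute constants whose values may change from line to line.
\item An estimator is a measurable function of $D_n$ and of independent auxiliary randomness. It may depend on the loss, on $n$ and on the class of processes.
\item The minimax risk for a class of losses and a class of processes is the supremum over $(p,\mz,\ell)$ of the infimum over estimators of the largest expected error over the processes.
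\end{itemize}

\subsection{Some assumptions}
The loss and its gradient in $w$ are measurable. We use one of the following two conditions on the loss.
\begin{itemize}
\item[\textbf{(A1)}:] For all $z\in\mz$, the function $\ell(\cdot,z)$ is non-negative, has a $1$-Lipschitz gradient and satisfies $\ell(0,z)\le1$.
\item[\textbf{(A2)}:] For some $\kappa\in[1,2]$ and all $z\in\mz$, the function $\ell(\cdot,z)$ is convex, $|\ell(0,z)|\le1$, and it has a subgradient $\nabla\ell(\cdot,z)$ such that
\[
\|\nabla\ell(0,z)\|\le1,\qquad \|\nabla\ell(w,z)-\nabla\ell(w',z)\|\le\|w-w'\|^{\kappa-1}\quad\text{for } w\neq w'.
\]
Moreover, $R$ attains its infimum over $\R^p$ at a point of the unit ball.
\end{itemize}
Under \textbf{(A2)}, $\nabla R$ and $\nabla\widehat R_n$ denote the averages of this subgradient. We use one of the following two conditions on the process.
\begin{itemize}
\item[\textbf{(A3)}:] The process is stationary and ergodic. For all $j\ge1$, $\varepsilon>0$ and all measurable $g:\mz\to\R$ with $\E[g(Z_0)]=0$, $\E[g(Z_0)^2]\le v^2$ and $\|g\|_\infty\le A$,
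\begin{equation}\label{bern}
P\Big\{\frac1j\sum_{i=1}^jg(Z_i)\ge\varepsilon\Big\}\le C_0\exp\Big(-\frac{\varepsilon^2\varphi(j)}{C_0(v^2+\varepsilon A)}\Big).
\end{equation}
Here $C_0\ge1$, the function $\varphi:\N\to(0,\infty)$ is non-decreasing, $\varphi(j)/j$ is non-increasing and $\varphi(1)\le1$.
\item[\textbf{(A4)}:] $Z_t$ is a fixed measurable function of $S_t$, where $(S_t)$ is a stationary reversible Markov chain on a Polish space. Its transition operator has norm at most $1-\gamma$ on the centered square integrable functions, where $0<\gamma\le1/2$.
\end{itemize}
The constants in \textbf{(A1)} and \textbf{(A2)} are normalizations.
Condition \textbf{(A3)} is the generalized Bernstein-type inequality of \cite{hang}, \cite{KW}.
We require it at every sample size, which strengthens the lower bounds; the upper bounds use it only for $j=n$.
By Theorem 3.3 in \cite{paulin}, \textbf{(A4)} bounds the probability in (\ref{bern}) by $2\exp(-\gamma j\varepsilon^2/(4v^2+10\varepsilon A))$. It therefore implies \textbf{(A3)} with $\varphi(j)=\gamma j$ and $C_0=10$.

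\section{Risk bounds}\label{sec_bounds}
\subsection{Upper bounds for gradient descent}
\begin{thm}\label{thm_up}
Assume \textbf{(A3)} and set $m=\varphi(n)$, or assume \textbf{(A4)} and set $m=\gamma n$. Let $m\ge2$ and $p\ge1$.
There is a constant $C_1$, which depends only on $C_0$ and is absolute under \textbf{(A4)}, such that:
\begin{enumerate}
\item Under \textbf{(A1)}, the estimator (\ref{ES}) satisfies
$\displaystyle \E\|\nabla R(\widehat w_{n,ES})\|\le\sqrt{8/\log_2m}+C_1m^{-1/4}$.
\item Under \textbf{(A2)}, the estimator (\ref{AV}) satisfies
$\displaystyle \E[R(\widehat w_{n,AV})]-\inf R\le C_1m^{-\kappa/(2\kappa+2)}$.
\end{enumerate}
\end{thm}

\subsection{Lower bounds for all estimators}
In this subsection, $C_*$ is a sufficiently large absolute constant. We fix $n$ and work in one of two settings.
\begin{itemize}
\item[(a)] $\mathcal P$ is the class of processes that satisfy \textbf{(A3)} with a given $\varphi$ and a given $C_0\ge C_*$, and $m=\varphi(n)\ge2$.
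\item[(b)] $\mathcal P$ is the class of processes that satisfy \textbf{(A4)} with a given $\gamma$, and $m=\gamma n\ge2$.
\end{itemize}
The following theorem is the main result of the paper.

\begin{thm}\label{thm_smooth}
Let $p\ge C_*m^4(\log m)^3$ in setting (a), or $p\ge e^{C_*m}$ in setting (b).
There exist a space $\mz$ and a loss $\ell$ on $\R^p\times\mz$ satisfying \textbf{(A1)} with the following property.
For every estimator $\widehat w$, there is a process in $\mathcal P$ such that
\begin{equation}
\E\|\nabla R(\widehat w)\|\ge\frac{c}{\sqrt{\log m}}.
\end{equation}
\end{thm}

\begin{thm}\label{thm_convex}
Let $\kappa\in[1,2]$. Let $p\ge C_*m^3$ in setting (a), or $p\ge e^{C_*m}$ in setting (b).
There exist a space $\mz$ and a loss $\ell$ on $\R^p\times\mz$ with the following property.
For every estimator $\widehat w$, there is a process in $\mathcal P$ for which \textbf{(A2)} holds and
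\begin{equation}
\E[R(\widehat w)]-\inf R\ge c\,m^{-\kappa/(2\kappa+2)}.
\end{equation}
\end{thm}

Together with Theorem \ref{thm_up}, these results give the last two rows of Table \ref{tab}.
We have not tried to optimize the conditions on $p$, and the rates for smaller $p$ are not determined here.

\section{Applications and examples}\label{sec_app}
\subsection{I.i.d. processes}
We recall the classical bounds for our two classes of losses.
Under \textbf{(A1)}, set $w_0=0$ and $w_t=w_{t-1}-n^{-1/2}\nabla\ell(w_{t-1},Z_t)$.
A non-negative function with a $1$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2\ell$. Independence then gives
\[
\E[R(w_t)]\le(1+1/n)\,\E[R(w_{t-1})]-n^{-1/2}\,\E\|\nabla R(w_{t-1})\|^2 .
\]
Hence $\E[R(w_t)]\le e$ for $t\le n$. By summation, an iterate drawn uniformly from $w_0,\dots,w_{n-1}$ has an expected gradient norm of at most $2n^{-1/4}$.
Under \textbf{(A2)}, the subgradients are bounded by $2$ on the unit ball, so averaged projected stochastic gradient descent has an expected excess risk of at most $2n^{-1/2}$.

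I.i.d. processes satisfy \textbf{(A3)} with $\varphi(n)=n$. Theorems \ref{thm_smooth} and \ref{thm_convex} show that neither bound is a consequence of this fact.

\subsection{$\beta$-mixing processes}
Assume that the coefficients of absolute regularity satisfy $\beta(j)\le e^{-bj}$ for some $b>0$.
Keep one observation out of every $\lceil2b^{-1}\log n\rceil$.
The retained sample is within $1/n$ in total variation of an i.i.d. sample (see \cite{yu}).
The rates of the previous subsection therefore hold in probability, with $n/\log n$ in place of $n$.

\subsection{Strong mixing processes}
Recall that $\alpha(j)=\sup|P(A\cap B)-P(A)P(B)|$, where $A\in\sigma(Z_t,t\le0)$ and $B\in\sigma(Z_t,t\ge j)$.
The next corollary covers exponential and subexponential decay.

\begin{Corol}\label{cor_alpha}
Let $(a_j)_{j\ge1}$ satisfy $a_j\ge2^{-j}$ and $\sum_j\sqrt{a_j}<\infty$, and let $n\ge4$.
Over the stationary processes with $\alpha(j)\le a_j$ for all $j$, and with $p$ unrestricted, the minimax gradient norm under \textbf{(A1)} is of order $(\log n)^{-1/2}$. The minimax excess risk under \textbf{(A2)} is of order $n^{-\kappa/(2\kappa+2)}$.
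The constants depend only on $(a_j)$.
\end{Corol}

\section{Optimization with Markov chain sampling}\label{sec_markov}
Consider the minimization of $R(w)=\E[f(w,S_0)]$ along one trajectory of a stationary reversible Markov chain $(S_t)$, with a gap $\gamma$ as in \textbf{(A4)}.
Suppose that the method has access to the chain only through the functions $f(\cdot,S_1),\dots,f(\cdot,S_n)$. This includes methods of any order, with any number of passes over the data.
With $f(w,S_t)=\ell(w,Z_t)$, such a method is an estimator based on $D_n$.
By Theorems \ref{thm_up}--\ref{thm_convex}, the trajectory length that is necessary and sufficient for a small expected error $\varepsilon$, in the worst case over the dimension, the loss and the chain, is:
\begin{itemize}
\item $\gamma^{-1}\exp(\Theta(\varepsilon^{-2}))$ for the gradient norm under \textbf{(A1)};
\item $\Theta(\gamma^{-1}\varepsilon^{-4})$ for the excess risk under \textbf{(A2)} with $\kappa=1$;
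\item $\Theta(\gamma^{-1}\varepsilon^{-3})$ for the excess risk under \textbf{(A2)} with $\kappa=2$.
\end{itemize}
For comparison, with a total variation mixing time $t_{\rm mix}$, a length of order $t_{\rm mix}\varepsilon^{-2}$ suffices in the convex case, up to logarithmic factors \cite{duchi}.
Our chains start in their stationary distribution, so the difference is not due to a burn-in period.
The lower bounds do not cover a method that observes the full state $S_t$.

\section{Proofs of the main results}\label{sec_proofs}
\subsection{Proof of Theorem \ref{thm_up}}
The process enters the proof only through the following lemma. In this subsection, $C'$ denotes constants that depend only on $C_0$.

\begin{lem}\label{lem_mean}
Under the assumptions of Theorem \ref{thm_up}, every measurable $u:\mz\to\R^p$ with $\sup_z\|u(z)\|\le1$ satisfies
\begin{equation}\label{vec}
\E\Big\|\frac1n\sum_{i=1}^nu(Z_i)-\E[u(Z_0)]\Big\|^2\le\frac{C'}m .
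\end{equation}
\end{lem}
\begin{proof}
For $g:\mz\to\R$, set $V(g)=\var\big(n^{-1}\sum_ig(Z_i)\big)$.
Let $s$ be a standard Gaussian vector of $\R^p$ and $g_s=\ip{s}{u}$.
The left side of (\ref{vec}) equals $\E_sV(g_s)$. For each $z$, we have $\E_sg_s(z)^2\le1$ and $\E_sg_s(z)^4\le3$.

Under \textbf{(A4)}, summing the covariances gives $V(g)\le2\E[g(Z_0)^2]/(\gamma n)$, and the claim follows.
Under \textbf{(A3)}, write $g_s=g'+g''$ with $g'=g_s\mathbf 1_{\{|g_s|\le\sqrt m\}}$.
Apply (\ref{bern}) to $\pm(g'-\E[g'(Z_0)])$ with $A=2\sqrt m$ and integrate. This gives $V(g')\le C'(\E[g_s(Z_0)^2]+1)/m$.
By Jensen's inequality, $V(g'')\le\E[g''(Z_0)^2]\le\E[g_s(Z_0)^4]/m$.
It remains to average $V(g_s)\le2V(g')+2V(g'')$ over $s$.
\end{proof}

Let $(\bar w_t)$ be the deterministic sequence obtained by running the same recursion with $\nabla R$ in place of $\nabla\widehat R_n$. Set
\[
d_t=\|w_t-\bar w_t\|,\qquad e_t=\|\nabla\widehat R_n(\bar w_t)-\nabla R(\bar w_t)\| .
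\]

\noindent\textbf{Step 1: Smooth losses.}
Each step decreases $\widehat R_n$ by at least $\frac12\|\nabla\widehat R_n(w_t)\|^2$. Since $\widehat R_n\ge0$ and $\widehat R_n(0)\le1$, we get $\|\nabla\widehat R_n(\widehat w_{n,ES})\|\le\sqrt{2/T}$.
In the same way, $\sum_t\|\nabla R(\bar w_t)\|^2\le2$, so $\|\bar w_t\|\le\sqrt{2t}$ and $\|\nabla\ell(\bar w_t,z)\|\le\sqrt2+\sqrt{2t}$.
By Lemma \ref{lem_mean}, $\E e_t\le C'\sqrt{(t+1)/m}$.
The Lipschitz condition gives
\[
d_{t+1}\le2d_t+e_t,\qquad \|\nabla R(w_t)-\nabla\widehat R_n(w_t)\|\le2d_t+e_t .
\]
For all $t<T$, we thus have $2d_t+e_t\le\sum_{s<T}2^{T-1-s}e_s$. The expectation of this sum is at most $C'2^T/\sqrt m\le C'm^{-1/4}$, which proves the first claim.

\medskip
\noindent\textbf{Step 2: Convex losses.}
Set $a=\kappa/(2\kappa+2)$ and $\bar w=T^{-1}\sum_{t<T}\bar w_t$.
The subgradients are bounded by $2$ on the unit ball, so the usual bound for the projected subgradient method gives
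\[
R(\bar w)-\inf R\le\frac1{2\eta T}+2\eta\le3m^{-a}.
\]
Since $\Pi$ is non-expansive and $\nabla\widehat R_n$ is monotone, $d_{t+1}^2\le d_t^2+2\eta e_td_t+16\eta^2$.
Hence $d_*=\max_{t\le T}d_t$ satisfies $d_*^2\le2\eta d_*\sum_{t<T}e_t+16\eta^2T$, and so $d_*\le2\eta\sum_{t<T}e_t+4\eta\sqrt T$.
By Lemma \ref{lem_mean}, $(\E d_*^2)^{1/2}\le C'm^{a-1/2}$, and therefore $\E d_*^\kappa\le C'm^{-a}$.

Let $\Delta=\widehat w_{n,AV}-\bar w$, so that $\|\Delta\|\le d_*$.
By \textbf{(A2)}, $R(\bar w\pm\Delta)\le R(\bar w)\pm\ip{\nabla R(\bar w)}{\Delta}+\|\Delta\|^\kappa$.
Adding these two inequalities and using $R(\bar w-\Delta)\ge\inf R$, we obtain
\[
R(\widehat w_{n,AV})-\inf R\le2\big(R(\bar w)-\inf R\big)+2d_*^\kappa .
\]
Taking expectations proves the second claim. \qed

\subsection{An auxiliary process}
Both lower bounds are based on the following proposition.

\begin{prop}\label{prop_aux}
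In each of the settings (a) and (b), there exist integers $k\in[m,5m]$ and $r\ge8k^2$, with $r\le Cm^3$ in (a) and $r\le e^{Cm}$ in (b), such that the following holds.
For every $d\ge r$, there is a process $W_t=(\zeta_t,E_t)$ in $\mathcal P$ such that:
\begin{enumerate}
\item[(i)] $E_t$ is an $r$-dimensional subspace of $\R^d$ and $\zeta_t$ is a unit vector of $E_t$. The law of the process is unchanged when the same orthogonal map is applied to all the $W_t$.
\item[(ii)] Let $\mu$ be the point of smallest norm in the affine hull of $\zeta_1,\dots,\zeta_n$. The event
\[
\mathcal A=\big\{\zeta_s\in E_t\text{ for all }1\le s,t\le n\big\}\cap\big\{\|\mu\|\ge(2k)^{-1/2}\big\}
\]
has probability at least $1/4$.
\end{enumerate}
\end{prop}

By the definition of $\mu$, on $\mathcal A$ we have
\begin{equation}\label{mu}
\ip{\mu}{\zeta_t}=\|\mu\|^2\quad\text{and}\quad\mu\in E_t\qquad\text{for all }1\le t\le n .
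\end{equation}
For setting (a), we need the next lemma.
Its proof uses Nelson's hypercontractivity theorem \cite{nelson} in the following form. If $U$ and $U'$ are standard Gaussian vectors that are jointly Gaussian, with a cross-covariance matrix of norm at most $\tau\in(0,1)$, then for all measurable $\psi\ge0$,
\begin{equation}\label{hyper}
\E[\psi(U)\psi(U')]\le\big(\E[\psi(U)^{1+\tau}]\big)^{2/(1+\tau)} .
\end{equation}

\begin{lem}\label{lem_hide}
Let $k\ge2$ and $r'=256k^3$. Let $G$ be a $d\times r'$ matrix with i.i.d. standard Gaussian entries. Let $B$ be an independent $r'\times(k-1)$ matrix, uniformly distributed among those with orthonormal columns, and set $U=GB$.
Let $f$ be measurable with $|f|\le1$ and $\E[f(G)]=0$, and set $h(U)=\E[f(G)\,|\,U]$ and $\sigma^2=\E[f(G)^2]$. Then
\[
\E\exp\big(2k\,(h(U)-12\sigma^2)\big)\le1 .
\]
\end{lem}
\begin{proof}
Set $q=2k$ and $\tau=1/q$. Let $B'$ be an independent copy of $B$ and $U'=GB'$.
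Given $(B,B')$, the matrices $U$ and $U'$ are standard and jointly Gaussian, and their cross-covariance has norm $\|B^TB'\|$.
For fixed unit vectors $x,y$, the spherical cap bound gives $P(\ip{Bx}{B'y}>\tau/2)\le e^{-r'\tau^2/8}=e^{-8k}$.
A union bound over two $1/4$-nets of the unit sphere yields
\[
P(\|B^TB'\|>\tau)\le9^{2k}e^{-8k}\le\tau e^{-q}.
\]

Let $\Lambda(t)=\log\E e^{th(U)}$. Both $\Lambda$ and $\Lambda'$ are non-negative on $[0,q]$.
Fix $t\in[0,q]$ and set $\psi=e^{th-\Lambda(t)}$. Then $\E[\psi(U)]=1$ and $0\le\psi\le e^q$, so $S=\E[\psi(U)^{1+\tau}]$ belongs to $[1,e]$.
We have
\[
\Lambda'(t)=\E[h(U)\psi(U)]=\E\big[f(G)\,(\E[\psi(U)\,|\,G]-1)\big],
\]
and $U,U'$ are i.i.d. given $G$. By the Cauchy--Schwarz inequality, and then (\ref{hyper}) given $(B,B')$,
\begin{equation}\label{herbst}
\Lambda'(t)^2\le\sigma^2\,\cov\big(\psi(U),\psi(U')\big)\le\sigma^2\big(S^2-1+\tau e^{-q}\,\var(\psi(U))\big).
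\end{equation}
Let $J(x)=x\log x-x+1$. For $0\le x\le e^q$,
\[
x^{1+\tau}-1-(1+\tau)(x-1)\le2e\tau J(x),\qquad (x-1)^2\le2e^qJ(x).
\]
Indeed, all these functions vanish to first order at $x=1$, and the inequalities hold between their second derivatives.
Moreover, $\E J(\psi(U))=t\Lambda'(t)-\Lambda(t)\le t\Lambda'(t)$ and $S^2-1\le(e+1)(S-1)$.
So (\ref{herbst}) gives $\Lambda'(t)^2\le23\tau\sigma^2t\Lambda'(t)$.
Hence $\Lambda'(t)\le23\tau\sigma^2t$, and $\Lambda(q)\le12q\sigma^2$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop_aux}.}

\medskip
\noindent\textbf{Step 1: A block of observations for setting (a).}
Let $k=\lceil m\rceil\le n$ and $r=256k^3+1$. Let $\xi=(\xi_1,\dots,\xi_k)$ be i.i.d. standard Gaussian vectors of $\R^d$.
For each $i\le k$, let $\Xi_i$ be an independent $d\times(r-k)$ standard Gaussian matrix. Let $W^{(i)}$ be the pair formed by $\xi_i/\|\xi_i\|$ and by the span of $\xi_1,\dots,\xi_k$ and the columns of $\Xi_i$.
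The $W^{(i)}$ are identically distributed, and they are independent given $\xi$.
We claim that, if the $g_i$ are centered and $\|g_i\|_\infty\le1/3$, then
\begin{equation}\label{block}
\E\exp\Big(\sum_{i=1}^kg_i(W^{(i)})\Big)\le\exp\Big(C\sum_{i=1}^k\E[g_i(W^{(i)})^2]\Big).
\end{equation}

Set $f_i=e^{g_i(W^{(i)})}-1$, $a_i=\E[f_i\,|\,\xi_i]$, $s_i=\E[f_i^2\,|\,\xi_i]$ and $h_i=\E[f_i\,|\,\xi]-a_i$. Note that $|f_i-a_i|\le1$.
Fix $i$. Let $U$ be the matrix with columns $\xi_j$, $j\ne i$, and let $G=[U,\Xi_i]\,O^T$, where $O$ is an independent Haar orthogonal matrix of size $r-1$.
Then $G$ is standard Gaussian and independent of $(O,\xi_i)$, and $U=GB$, where $B$ consists of the first $k-1$ columns of $O$.
Also, $W^{(i)}$ is a function of $(\xi_i,G)$.
Lemma \ref{lem_hide}, applied given $\xi_i$, yields $\E e^{2k(h_i-12s_i)}\le1$.
By H\"older's inequality, $\E\exp\big(2\sum_i(h_i-12s_i)\big)\le1$.

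The left side of (\ref{block}) equals $\E\prod_i(1+a_i+h_i)$. By the Cauchy--Schwarz inequality and the independence of the $\xi_i$, it is at most
\[
\E\exp\Big(\sum_i(a_i+h_i)\Big)\le\prod_i\big(\E e^{X_i}\big)^{1/2},\qquad X_i=2(a_i+12s_i).
\]
The variables $X_i$ are bounded by an absolute constant, and both $\E X_i$ and $\E X_i^2$ are at most $C\E[g_i(W^{(i)})^2]$.
Hence $\E e^{X_i}\le1+C\E[g_i(W^{(i)})^2]$, and (\ref{block}) follows.

\medskip
\noindent\textbf{Step 2: The process for setting (a).}
Let $b=\lceil2n/k\rceil$. An \emph{episode} is the block $(W^{(1)},\dots,W^{(k)})$ repeated $b$ times; its length $bk$ lies in $[2n,3n]$.
Concatenate i.i.d. episodes indexed by $\Z$, and shift the origin of time by an independent phase, uniform on $\{0,\dots,bk-1\}$.
The resulting process $(W_t)$ is stationary and satisfies (i). It is ergodic, as a factor of a tower of constant height over an i.i.d. sequence.

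Let $g$, $v$, $A$ and $j$ be as in \textbf{(A3)}, and condition on the phase.
Each element of each block occurs at most $M=\min(b,\lceil j/k\rceil)$ times among $W_1,\dots,W_j$. The squared multiplicities therefore sum to at most $Mj$.
By (\ref{block}) and the independence of the episodes,
\[
\E\exp\Big(s\sum_{t=1}^jg(W_t)\Big)\le\exp(Cs^2v^2Mj)\qquad\text{for }0\le s\le\frac1{3MA}.
\]
The choice $s=\varepsilon/(M(2Cv^2+3A\varepsilon))$ bounds the probability in (\ref{bern}) by
\[
\exp\Big(-\frac jM\cdot\frac{\varepsilon^2}{4Cv^2+6A\varepsilon}\Big).
\]
If $j\le k$, then $j/M=j\ge\varphi(j)$. If $k\le j\le n$, then $j/M\ge k/2\ge\varphi(j)/2$. If $j\ge n$, then $j/M\ge jm/(3n)\ge\varphi(j)/3$.
So \textbf{(A3)} holds with an absolute constant $C_0$.

With probability at least $1/2$, the times $1,\dots,n$ lie in one episode. In that case, $\zeta_s\in E_t$ for all $1\le s,t\le n$.

\medskip
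\noindent\textbf{Step 3: The process for setting (b).}
Let $k=\lceil4m\rceil$. Let $\mathbb F$ be the free group on $8$ generators, and let $\mathcal G$ be the set of the $16$ generators and inverses.
The state $S=(S(v))_{v\in\mathbb F}$ is a family of unit vectors of $\R^d$, which are i.i.d. and uniform under the stationary law.
At each step, with probability $2\gamma$, the chain draws $a$ uniformly in $\mathcal G$ and moves from $S$ to $(S(av))_{v\in\mathbb F}$. Otherwise it stays in place.
This chain is reversible, and its transition operator is $(1-2\gamma)I+2\gamma Q$, where $Q$ is the average of the $16$ shifts.

The norm of $Q$ on centered functions is bounded by a known argument (see \cite{lyons}).
Write the Hoeffding decomposition $f=\sum_Kf_K$ of a centered $f\in L^2$, where $K$ ranges over the finite non-empty subsets of $\mathbb F$.
The shifts permute the corresponding orthogonal subspaces, so
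\[
|\ip{f}{Qf}|\le\frac1{16}\sum_{a\in\mathcal G}\sum_K\|f_K\|_2\,\|f_{aK}\|_2 .
\]
Since $\mathbb F$ is torsion-free, it acts freely on these subsets, and each orbit is a copy of the $16$-regular tree.
The averaging operator of this tree has norm $2\sqrt{15}/16<1/2$ \cite{kesten}.
So $Q$ has norm at most $1/2$ on centered functions, and \textbf{(A4)} holds.

Let $\zeta_t$ be the value of $S_t$ at the identity. Let $E_t$ be the span of the vectors $S_t(v)$ over the words $v$ of length at most $k$.
The number $r$ of such words lies in $[15^k,17^k]$, and (i) holds.
The chain is a random walk on $\mathbb F$ in an independent i.i.d. scenery.
The expected number of moves between times $1$ and $n$ is less than $2m$. With probability at least $1/2$, there are thus at most $k-1$ moves. In that case, $\zeta_s\in E_t$ for all $1\le s,t\le n$.

\medskip
\noindent\textbf{Step 4: The distance to the affine hull.}
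In both settings, condition on a phase or a walk in the event of probability at least $1/2$ just described.
The distinct vectors among $\zeta_1,\dots,\zeta_n$ are then i.i.d. uniform unit vectors, and there are at most $k$ of them.
The squared Frobenius distance between their Gram matrix and the identity has mean at most $k^2/d\le1/8$.
With conditional probability at least $1/2$, the smallest eigenvalue of the Gram matrix is therefore at least $1/2$.
Every affine combination with coefficients $\lambda_i$ then has squared norm at least $\frac12\sum_i\lambda_i^2\ge1/(2k)$. This proves (ii). \qed

\medskip

We will also use an elementary invariance principle.

\begin{lem}\label{lem_sym}
Let an orthogonal group act measurably on a space, and let $X$ be a random element with an invariant law.
Let $\Sigma$ be a measurable map that commutes with the action and sends each point into its own orbit. Then $\Sigma(X)$ has the same law as $X$.
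\end{lem}
\begin{proof}
Let $O$ be Haar distributed and independent of $X$. Then $\Sigma(X)$ has the law of $\Sigma(OX)=O\Sigma(X)$.
Given $X$, both $O\Sigma(X)$ and $OX$ are uniformly distributed on the orbit of $X$. Finally, $OX$ has the law of $X$.
\end{proof}

In the next two proofs, $Z_t$ is a fixed measurable function of $W_t$, so that $(Z_t)$ belongs to $\mathcal P$.
It suffices to treat one value of $p$, since coordinates on which the loss does not depend can be added.
We will use the following fact: if $v$ is a unit vector, $\alpha>0$ and $w\ne0$, then
\begin{equation}\label{direction}
\big\|w/\|w\|-v\big\|\le2\|w-\alpha v\|/\alpha .
\end{equation}

\subsection{Proof of Theorem \ref{thm_smooth}}
Take $k$ and $r$ from Proposition \ref{prop_aux}, and set
\[
L=1+\lceil\tfrac12\log_2(2k)\rceil,\qquad \omega_j=2^{j-1}\ \ (1\le j\le L),\qquad \rho=1/22 .
\]
Then $2k\le\omega_L^2\le8k$ and $L\le C\log m$.
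Let $d=C_2krL^2$, where $C_2\ge16$ is an absolute integer chosen in Step 4, and let $p=2dL$.
This dimension is at most $Cm^4(\log m)^3$ in setting (a), and at most $e^{Cm}$ in setting (b).

\medskip
\noindent\textbf{Step 1: A chain function.}
Let $s(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Let $\chi(x)=s((x+1)/3)$. For $b\in\R^L$, set
\[
H(b)=\sum_{j=1}^{L-1}s(b_j)\chi(b_{j+1})-\sum_{j=1}^L\dist(b_j,[0,1])^2,\qquad K(b)=\tfrac12\|b\|^2+\rho H(b).
\]
Let $\tilde b_j$ be the point of $[0,1]$ nearest to $b_j$. Omitting the terms with an index outside $\{1,\dots,L\}$, we have
\begin{equation}\label{dH}
\partial_jH(b)=s'(b_j)\chi(b_{j+1})+s(b_{j-1})\chi'(b_j)-2(b_j-\tilde b_j).
\end{equation}
Note that $0\le s'\le3/2$, that $s'$ is $6$-Lipschitz, that $0\le\chi'\le1/2$, and that $\chi'\ge1/4$ on $[-1/2,1]$. We deduce four properties.
\begin{itemize}
\item[(K1)] $K$ is convex, $0\le K(b)\le\frac34\|b\|^2$ and $\|\nabla K(b)\|\le\frac32\|b\|$.

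Indeed, $H(0)=0$ and $\nabla H(0)=0$. The Hessian of $H$ has absolute row sums at most $6+\frac23+2+\frac32<11$, so $\rho\nabla H$ is $\frac12$-Lipschitz.

\item[(K2)] $H(b)\le2L-\frac12\|b\|^2$ and $\|\nabla H(b)+2b\|\le4\sqrt L$.

The first bound uses $\dist(x,[0,1])^2\ge x^2/2-1$, and the second follows from (\ref{dH}).

\item[(K3)] If $b_1\le1$, then $\partial_1H(b)\ge0$. If $j\ge2$, $b_{j-1}\ge1$ and $b_j\le1$, then $\partial_jH(b)\ge1/4$.

Indeed, the three terms in (\ref{dH}) are non-negative when $b_j\le1$. When also $b_{j-1}\ge1$, the second is at least $1/4$ if $b_j\ge-1/2$, and the third is at least $1$ otherwise.

\item[(K4)] For $u\ge0$, let $\mathsf D_u=\mathrm{diag}(e^{-u\omega_j^2})_{j\le L}$. Then $K(\mathsf D_ub)\le K(b)$.

Indeed, (\ref{dH}) gives $|\partial_jH(b)|\le8|b_j|+|b_{j-1}|$, with $b_0=0$. Since $\omega_j=2\omega_{j-1}$, the Cauchy--Schwarz inequality yields
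\[
\sum_j\omega_j^2b_j\,\partial_jK(b)\ge(1-10\rho)\sum_j\omega_j^2b_j^2\ge0\qquad\text{for all }b .
\]
The derivative of $u\mapsto K(\mathsf D_ub)$ is the negative of the left side, evaluated at $\mathsf D_ub$.
\end{itemize}

\noindent\textbf{Step 2: The loss and the processes.}
Identify $\R^p$ with $(\mathbb C^d)^L$, and write $y^{(j)}$ for the $j$-th block of $y\in\R^p$.
For $a$ in the torus $\mathbb T=\R^d/(2\pi d^{-1/2}\Z^d)$, define unit vectors $\Phi_j(a)\in\mathbb C^d$ and a linear isometry $V_a:\R^L\to\R^p$ by
\[
\Phi_j(a)=d^{-1/2}\big(e^{\mathrm i\,\omega_j\sqrt d\,a_l}\big)_{1\le l\le d},\qquad V_ab=\big(b_1\Phi_1(a),\dots,b_L\Phi_L(a)\big).
\]
Let $\mz$ be the set of pairs $z=(x,E)$, where $x\in\mathbb T$ and $E$ is an $r$-dimensional subspace of $\R^d$. With $\mathbf e_1=(1,0,\dots,0)\in\R^L$, set
\begin{gather*}
K_z(y)=\max_{v\in E,\ \|v\|\le1}K(V_{x+v}^Ty),\qquad M_z(w)=\min_{y\in\R^p}\big\{K_z(y)+\tfrac12\|y-w\|^2\big\},\\
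f(w,z)=\tfrac14\|w\|^2-M_z(w)-\rho\ip{V_x\mathbf e_1}{w},\qquad \ell(w,z)=1+L^{-1}f(\sqrt L\,w,z).
\end{gather*}
The function $K_z$ is convex, and $M_z$ is its Moreau envelope. If $y_z(w)$ denotes the minimizer, then $\nabla M_z(w)=w-y_z(w)$, and the map $w\mapsto2y_z(w)-w$ is non-expansive. Hence
\begin{equation}\label{gradf}
\nabla f(w,z)=y_z(w)-\tfrac12w-\rho V_x\mathbf e_1
\end{equation}
is $\frac12$-Lipschitz, and so is $\nabla\ell(\cdot,z)$.
By (K1), $f(0,z)=0$. By (K2), $K_z(y)\le\frac{1-\rho}2\|y\|^2+2\rho L$. Taking $y=w/2$ in the definition of $M_z$, we get
\[
f(w,z)\ge\tfrac\rho8\|w\|^2-2\rho L-\rho\|w\|\ge-2\rho L-2\rho\ge-L .
\]
So $\ell$ satisfies \textbf{(A1)}.

For $\theta\in\mathbb T$, consider the process $Z_t=(\theta+\zeta_t,E_t)$, and set $F_\theta(w)=\E[f(w,Z_0)]$. Its risk $R_\theta$ satisfies
\begin{equation}\label{scale}
\nabla R_\theta(w)=L^{-1/2}\,\nabla F_\theta(\sqrt L\,w).
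\end{equation}

\noindent\textbf{Step 3: At a fixed point $y$, the maximum is nearly attained at $\theta$.}
Set $K^\theta(y)=K(V_\theta^Ty)$. Choosing $v=-\zeta_0$ shows that $K_{Z_0}\ge K^\theta$ everywhere. We claim that, for each fixed $y$,
\begin{equation}\label{thin}
\E\big[K_{Z_0}(y)-K^\theta(y)\big]\le C\omega_L\sqrt{r/d}\;\|y\|^2 .
\end{equation}
Since $\zeta_0$ is a unit vector of $E_0$, we have $K_{Z_0}(y)\le\max\{K(V_{\theta+v}^Ty):\ v\in E_0,\ \|v\|\le2\}$.
The subspace $E_0$ is uniformly distributed, so we may take it to be the range of a $d\times r$ standard Gaussian matrix $\Gamma$, with rows $\Gamma_l$.
The smallest singular value of $\Gamma$ is below $\sqrt d-\sqrt r-t$ with probability at most $e^{-t^2/2}$ \cite{davidson}.
As $d\ge16r$, it is at least $\sqrt d/2$ outside an event $\mathcal B$ of probability at most $e^{-d/32}$.
Outside $\mathcal B$, each $v\in E_0$ with $\|v\|\le2$ is of the form $v=\Gamma u/\sqrt d$ with $\|u\|\le4$.

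For $v=\Gamma u/\sqrt d$, the $j$-th coordinate of $V_{\theta+v}^Ty$ is
\[
X_j(u)=d^{-1/2}\sum_{l=1}^d|y^{(j)}_l|\cos\big(\omega_j\ip{\Gamma_l}{u}+\phi_{jl}\big),
\]
where the phases $\phi_{jl}$ depend only on $\theta$ and $y$.
With $b=V_\theta^Ty$, we have $\E[X_j(u)]=e^{-\omega_j^2\|u\|^2/2}b_j$. Let $\Delta_j=\sup_{\|u\|\le4}|X_j(u)-\E[X_j(u)]|$.

Subtract the constant $\cos\phi_{jl}$ from each cosine. Each summand is then an $\omega_j$-Lipschitz function of $|y_l^{(j)}|\ip{\Gamma_l}{u}$ that vanishes at $0$.
The symmetrization and contraction inequalities (Lemma 6.3 and Theorem 4.12 in \cite{ledoux}) each cost a factor $2$ in the $L^2$ norm. With i.i.d. random signs $\epsilon_l$, they give
\[
\E[\Delta_j^2]\le\frac{16\,\omega_j^2}{d}\,\E\sup_{\|u\|\le4}\Big(\sum_l\epsilon_l|y_l^{(j)}|\ip{\Gamma_l}{u}\Big)^2=256\,\omega_j^2\,\frac rd\,\|y^{(j)}\|^2 .
\]
Thus $\Delta=(\Delta_j)_{j\le L}$ satisfies $\E\|\Delta\|\le16\,\omega_L\sqrt{r/d}\,\|y\|$.
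The vector $X(u)$ and its mean $\mathsf D_{\|u\|^2/2}\,b$ both have norm at most $\|y\|$. By (K1) and (K4), for all $\|u\|\le4$,
\[
K(X(u))\le K(\mathsf D_{\|u\|^2/2}\,b)+\tfrac32\|y\|\|\Delta\|\le K^\theta(y)+\tfrac32\|y\|\|\Delta\| .
\]
On $\mathcal B$, we use $K_{Z_0}(y)\le\frac34\|y\|^2$. Since $e^{-d/32}\le C/\sqrt d$, this proves (\ref{thin}).

\medskip
\noindent\textbf{Step 4: A point with a small gradient reveals $\Phi_L(\theta)$.}
We claim that, for all $\theta$ and $w$,
\begin{equation}\label{reveal}
\|\nabla F_\theta(w)\|<\frac{\rho}{11}\quad\Longrightarrow\quad w^{(L)}\ne0\ \text{ and }\ \Big\|\frac{w^{(L)}}{\|w^{(L)}\|}-\Phi_L(\theta)\Big\|<\frac14 .
\end{equation}
Let $y_*$ be the deterministic minimizer of the $1$-strongly convex function $Q(y)=K^\theta(y)+\frac12\|y-w\|^2$, and let $Y=y_{Z_0}(w)$. Since $K_{Z_0}\ge K^\theta$,
\[
Q(y_*)+\tfrac12\|Y-y_*\|^2\le Q(Y)\le M_{Z_0}(w)\le Q(y_*)+K_{Z_0}(y_*)-K^\theta(y_*).
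\]
By (\ref{thin}) and the choice of $d$, we get $\E\|Y-y_*\|^2\le C\|y_*\|^2/(L\sqrt{C_2})$. We choose $C_2$ so large that
\begin{equation}\label{close}
\E\|Y-y_*\|\le\frac{\rho\,\|y_*\|}{100\sqrt L}.
\end{equation}
Next, $\E[\Phi_1(\theta+\zeta_0)]=c_d\Phi_1(\theta)$, where $c_d=\E\cos(\sqrt d\,\zeta_{0,1})$. We have $c_d\in[1/2,1]$, because $\cos x\ge1-x^2/2$.
By (\ref{gradf}),
\[
\nabla F_\theta(w)=g+\E[Y-y_*],\qquad g=y_*-\tfrac12w-\rho c_dV_\theta\mathbf e_1 .
\]

Let $b=V_\theta^Ty_*$, and let $w_\perp$ be the component of $w$ orthogonal to the range of $V_\theta$.
The optimality condition $w=y_*+V_\theta\nabla K(b)$ gives
\begin{equation}\label{ideal}
y_*=w_\perp+V_\theta b,\qquad w=w_\perp+V_\theta\big(2b+\rho\nabla H(b)\big),\qquad g=\tfrac12w_\perp-\tfrac\rho2V_\theta\big(\nabla H(b)+2c_d\mathbf e_1\big).
\end{equation}
By (K2), $g$ is within $3\rho\sqrt L$ of $\frac12w_\perp+\rho V_\theta b$, whose norm is at least $\rho\|y_*\|$.
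So $\rho\|y_*\|\le\|g\|+3\rho\sqrt L$, and (\ref{close}) yields
\[
\|\nabla F_\theta(w)\|\ge0.99\,\|g\|-0.03\,\rho .
\]

Suppose that $\|\nabla F_\theta(w)\|<\rho/11$. Then $\|g\|<\rho/8$. By (\ref{ideal}),
\[
\|w_\perp\|<\rho/4\quad\text{and}\quad\|\nabla H(b)+2c_d\mathbf e_1\|<1/4 .
\]
By (K3) and induction on $j$, it follows that $b_j>1$ for all $j$.
By (\ref{dH}), $\alpha=2b_L+\rho\,\partial_LH(b)\ge2(1-\rho)b_L\ge1$.
By (\ref{ideal}), $\|w^{(L)}-\alpha\Phi_L(\theta)\|<\rho/4$. Now (\ref{direction}) gives (\ref{reveal}).

\medskip
\noindent\textbf{Step 5: The mirror image.}
Let $\theta$ be uniform on $\mathbb T$ and independent of $W=(W_1,\dots,W_n)$.
On $\mathcal A$, let $\theta'=\theta+2\mu$, and let $W'$ be the image of $W$ under the reflection across the hyperplane $\mu^\perp$.
Outside $\mathcal A$, let $(\theta',W')=(\theta,W)$.

By (\ref{mu}), $W'_t=(\zeta_t-2\mu,E_t)$ on $\mathcal A$. So $(\theta,W)$ and $(\theta',W')$ always produce the same sample $D_n$.
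By Lemma \ref{lem_sym}, $W'$ has the same law as $W$. Given $W$, the point $\theta'$ is uniform on $\mathbb T$.
Hence $(\theta',W')$ has the same law as $(\theta,W)$, and $(\theta',D_n)$ has the same law as $(\theta,D_n)$.

Given $\mathcal A$ and $\|\mu\|$, the direction of $\mu$ is uniform. Therefore
\[
\E\big[\ip{\Phi_L(\theta)}{\Phi_L(\theta')}\,\big|\,\mathcal A,\|\mu\|\big]=\int\cos\big(2\omega_L\|\mu\|x\big)\,\pi_d(x)\,dx,
\]
where $\pi_d$ is the density of $\sqrt d$ times one coordinate of a uniform unit vector.
This density is unimodal and bounded by $(2\pi)^{-1/2}$, so its total variation is less than $1$.
Since $2\omega_L\|\mu\|\ge2$ on $\mathcal A$, an integration by parts bounds the integral by $1/2$.
So $\|\Phi_L(\theta)-\Phi_L(\theta')\|^2$, which is at most $4$, has mean at least $1$ given $\mathcal A$. It follows that
\[
P\big(\|\Phi_L(\theta)-\Phi_L(\theta')\|\ge1/2\big)\ge\tfrac3{16}P(\mathcal A)\ge\tfrac3{64}.
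\]
On this event, the conclusion of (\ref{reveal}) cannot hold for both $\theta$ and $\theta'$ at the same point. By (\ref{scale}), every estimator satisfies
\[
\E\|\nabla R_\theta(\widehat w)\|=\tfrac12\,\E\big[\|\nabla R_\theta(\widehat w)\|+\|\nabla R_{\theta'}(\widehat w)\|\big]\ge\frac3{128}\cdot\frac{\rho}{11\sqrt L}\ge\frac c{\sqrt{\log m}} .
\]
The left side is an average over $\theta$, so the bound holds for at least one fixed $\theta$. \qed

\subsection{Proof of Theorem \ref{thm_convex}}
Take $k$ and $r$ from Proposition \ref{prop_aux}. Set $d=2r$, $p=d+1$ and
\[
\lambda=k^{-\kappa/(2\kappa+2)},\qquad\delta=k^{-1/(2\kappa+2)} .
\]
Then $\delta^\kappa=\lambda$, $\delta=1/(\lambda\sqrt k)$ and $k\lambda^2\ge1$.

\medskip
\noindent\textbf{Step 1: The loss and the processes.}
Let $\mz$ be the set of pairs $(x,E)$, where $x\in\R^p$, $\|x\|\le2$, and $E$ is an $(r+1)$-dimensional subspace of $\R^p$. Define the convex loss
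\[
\ell(w,(x,E))=\tfrac18\Big[\dist(w,E)^\kappa+\big(\|w\|-\tfrac12\big)_+^\kappa-\ip{x}{w}\Big].
\]
Each of the first two terms is the $\kappa$-th power of the distance to a closed convex set.
It has the subgradient $\kappa\|v\|^{\kappa-2}v$ (taken to be $0$ if $v=0$), where $v$ is the difference between $w$ and its projection on that set.
The map $w\mapsto v$ is $1$-Lipschitz, and $v\mapsto\|v\|^{\kappa-2}v$ is $(\kappa-1)$-H\"older with constant at most $2$.
So $\ell$ satisfies the conditions on the loss in \textbf{(A2)}.

Write $\R^p=\R\mathbf e_0\oplus\R^d$. For an orthogonal map $O$ of $\R^p$, set $\theta=O\mathbf e_0$ and
\[
Z_t=\big(O(\lambda\mathbf e_0+\zeta_t),\ O(\R\mathbf e_0\oplus E_t)\big).
\]
For $w=\alpha\theta+w_\perp$ with $w_\perp$ orthogonal to $\theta$, rotation invariance shows that the risk is
\[
R_\theta(w)=\tfrac18\Big[c_\kappa\|w_\perp\|^\kappa+\big(\|w\|-\tfrac12\big)_+^\kappa-\lambda\alpha\Big].
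\]
Here $c_\kappa=\E[\dist(v,E_0)^\kappa]$ for a unit vector $v\in\R^d$, and $c_\kappa\ge\E[\dist(v,E_0)^2]=1/2$.

Let $q(\alpha)=(|\alpha|-\frac12)_+^\kappa-\lambda\alpha$. Then $8R_\theta(w)\ge\frac12\|w_\perp\|^\kappa+q(\alpha)$, with equality if $w_\perp=0$.
The convex function $q$ decreases on $(-\infty,1/2]$, and $q'(1)=\kappa2^{1-\kappa}-\lambda\ge0$.
So $R_\theta$ has a minimizer $\alpha\theta$ with $\alpha\in[1/2,1]$, and \textbf{(A2)} holds.

Moreover, $\min q\le-\lambda/2$, whereas $q(\alpha)\ge-\lambda/4$ for $\alpha\le1/4$.
If $R_\theta(w)-\inf R_\theta<\lambda/4096$, it follows that $\alpha>1/4$ and $\|w_\perp\|^\kappa<\lambda/256\le(\delta/16)^\kappa$. By (\ref{direction}),
\begin{equation}\label{reveal2}
R_\theta(w)-\inf R_\theta<\lambda/4096\quad\Longrightarrow\quad w\ne0\ \text{ and }\ \big\|w/\|w\|-\theta\big\|<\delta/2 .
\end{equation}

\noindent\textbf{Step 2: The mirror image.}
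Let $O$ be Haar distributed and independent of $(W_t)$. The law of $(\theta,D_n)$ is then invariant under the orthogonal group of $\R^p$.
The vectors $O\zeta_t$ and the subspaces $OE_t$ can be recovered from $(\theta,D_n)$. Hence so can the event $\mathcal A$ and the vector
\[
\nu=\|\mu\|^2\theta-\lambda\,O\mu .
\]
On $\mathcal A$, apply to $(\theta,D_n)$ the reflection across $\nu^\perp$. Outside $\mathcal A$, leave it unchanged.

By (\ref{mu}), on $\mathcal A$ the vector $\nu$ is orthogonal to the first component of each of $Z_1,\dots,Z_n$ and belongs to the second. The reflection therefore fixes $D_n$.
It sends $\theta$ to a unit vector $\theta'$ with
\[
\|\theta-\theta'\|=\frac{2\|\mu\|}{\sqrt{\|\mu\|^2+\lambda^2}}\ge\frac2{\sqrt{1+2k\lambda^2}}\ge\delta .
\]
By Lemma \ref{lem_sym}, $(\theta',D_n)$ has the same law as $(\theta,D_n)$.
On $\mathcal A$, the conclusion of (\ref{reveal2}) cannot hold for both $\theta$ and $\theta'$ at the same point. So every estimator satisfies
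\[
\E\big[R_\theta(\widehat w)-\inf R_\theta\big]\ge\frac12\cdot\frac14\cdot\frac\lambda{4096}\ge c\,m^{-\kappa/(2\kappa+2)} .
\]
The bound then holds for at least one fixed $O$. \qed

\subsection{Proof of Corollary \ref{cor_alpha}}
By Davydov's inequality \cite{davydov}, $|\cov(g(Z_0),g(Z_j))|\le12\sqrt{\alpha(j)}\,(\E[g(Z_0)^4])^{1/2}$.
Apply it to the functions $g_s$ in the proof of Lemma \ref{lem_mean} and average over $s$.
This gives (\ref{vec}) with $m=n$ and $C'=\sqrt3\,(1+24\sum_j\sqrt{a_j})$.
The proof of Theorem \ref{thm_up} then yields the upper bounds.

For the lower bounds, consider a process that satisfies \textbf{(A4)} with $\gamma=1/2$.
By the Markov property, the correlation between a function of $(Z_t)_{t\le0}$ and a function of $(Z_t)_{t\ge j}$ is at most $2^{-j}$ in absolute value. So $\alpha(j)\le2^{-j}\le a_j$.
It remains to apply Theorems \ref{thm_smooth} and \ref{thm_convex} in setting (b), with $m=n/2$. \qed

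\end{document}
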